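\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\gr}{\operatorname{Gr}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}

\title{Counting Markov moves for Forman--Ricci curvature of graphs}
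\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graphs of maximum degree at most $\Delta$ with prescribed degrees and Forman--Ricci curvatures can be explored using the minimal Markov basis of a Lawrence lifting. Coons and Zucal (2026) found moves in this basis whose degree is quadratic in $\Delta$, and suggested that the true growth is exponential. We prove that the basis has $2^{(1/6+o(1))\Delta^3}$ elements, and we determine the distribution of the entries of a typical element on a logarithmic scale. In particular, almost every element has almost full support and degree $2^{(1+o(1))\Delta}$. We then show that a vanishing fraction of the basis suffices. The least number of moves that connect the joint degree matrices of simple graphs, for all degree and curvature frequencies and any number of vertices, is $2^{\Theta(\Delta^2)}$. The lower bound already holds for forests.
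\end{abstract}

\section{Introduction}

Discrete curvatures summarize the local geometry of a network by attaching a number to each edge. To judge how much such a summary reveals, one would like to compare the network with the other graphs that have the same summary. This calls for rewiring rules that preserve the curvatures and can reach every such graph.

For Forman--Ricci curvature \cite{Forman}, rules of this kind were obtained by Roost, Devriendt, Zucal and Jost \cite{RDZJ} from the theory of Markov bases \cite{DS}. If a graph has maximum degree at most $\Delta$, its degree and curvature frequencies are read off from its joint degree matrix by an integer matrix $B_\Delta$. Simplicity of the graph imposes upper bounds on the joint degree matrix, and these are handled by passing to the Lawrence lifting $\Lambda(B_\Delta)$. The minimal Markov basis of the lifting corresponds to the set $\gr(B_\Delta)$ of all primitive moves of $B_\Delta$. Roost et al.\ computed it for $\Delta\le 8$ and observed that the number of moves grows quickly.

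Coons and Zucal \cite{CZ} began the study of this basis for general $\Delta$. They described the moves of degree three, selected a lattice basis among them, and constructed a primitive move of degree $2(\lfloor\Delta/2\rfloor-1)^2+1$. On the strength of computations they suggested that the degrees grow exponentially. Their explicit moves are polynomially many, which leaves open how large the basis is and how much of it is needed. For other toric ideals the primitive moves can greatly outnumber a Markov basis \cite{TT}, and for two-way tables with positive cell bounds a small part of the Lawrence basis suffices \cite{RY}.

We answer both questions for Forman--Ricci curvature. Our first result, Theorem~\ref{thm:count}, is that
\[
\log_2|\gr(B_\Delta)|=\frac{\Delta^3}{6}+O(\Delta^{8/3}\log\Delta).
\]
The constant comes from a limit shape. For $0\le\alpha\le1$, no primitive move has more than a fraction $(1-\alpha)^2+o(1)$ of its entries of absolute value at least $2^{\alpha\Delta}$, and almost every primitive move attains this bound for all $\alpha$ at once (Theorem~\ref{thm:profile} and Corollary~\ref{cor:typical}). So the exponential degree anticipated in \cite{CZ} is the typical behaviour in the basis.

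Our second result, Theorem~\ref{thm:mu}, concerns the fibers that come from simple graphs. The smallest set of moves connecting all of them has $2^{\Theta(\Delta^2)}$ elements. Thus all but a vanishing fraction of the Lawrence basis can be discarded, but no choice of moves lowers the exponent $\Delta^2$. This is a worst-case statement, in which the number of vertices is unrestricted.

\subsection*{Organization}
Section~\ref{sec:def} fixes notation and collects the results that we quote. Section~\ref{sec:upper} bounds the number of large entries of a primitive move. In Section~\ref{sec:lower} we construct enough primitive moves to match this bound, and deduce the count and the limit shape. Section~\ref{sec:graphs} treats the fibers of simple graphs.

\section{Definitions and notation}\label{sec:def}

Throughout, $\log$ denotes the logarithm to base $2$, $[\Delta]=\{1,\dots,\Delta\}$ and $t_+=\max\{t,0\}$. All implied constants are absolute, and in asymptotic statements $\Delta$ is assumed to be sufficiently large.

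\subsection{Curvature and joint degree matrices}

All graphs are simple, have no isolated vertices, and have maximum degree at most $\Delta$. An edge whose endpoints have degrees $i$ and $j$ has \emph{Forman--Ricci curvature} $4-i-j$. The \emph{degree and curvature frequencies} of a graph record the number of vertices of each degree and the number of edges of each curvature.

A \emph{cell} is an unordered pair of possibly equal \emph{indices} $i,j\in[\Delta]$, written $ij$ or $(i,j)$. Its \emph{sum} is $i+j$. There are $m=\binom{\Delta+1}{2}$ cells, and $\be_{ij}\in\ZZ^m$ denotes the unit vector of a cell. The \emph{joint degree matrix} (JDM) of a graph is the vector $J\in\NN^m$ in which $J_{ij}$ counts the edges with endpoint degrees $i$ and $j$.

\begin{definition}
The matrix $B=B_\Delta$ has a \emph{degree row} for each $i\in[\Delta]$ and a \emph{sum row} for each $\kappa\in\{2,\dots,2\Delta\}$. If $\bd_i$ and $\bs_\kappa$ are the corresponding unit vectors, the column of the cell $ij$ is
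\[
B\be_{ij}=\bd_i+\bd_j+\bs_{i+j}.
\]
\end{definition}

If $J$ is the JDM of a graph with $n_i$ vertices of degree $i$, then degree row $i$ of $BJ$ equals $in_i$, and sum row $\kappa$ counts the edges of curvature $4-\kappa$. So $BJ$ carries the same information as the degree and curvature frequencies.

\begin{theorem}[Stanton and Pinar \cite{SP}]\label{thm:SP}
A vector $J\in\NN^m$ is the JDM of a graph if and only if all the numbers $n_i=(J_{ii}+\sum_jJ_{ij})/i$ are integers, $J_{ij}\le n_in_j$ for $i\ne j$, and $J_{ii}\le\binom{n_i}{2}$ for all $i$.
\end{theorem}

Graphs with the same JDM are connected by exchanges of two edges \cite{SP}. The rewiring problem therefore reduces to moving between JDMs.

\subsection{Markov bases and primitive moves}

A \emph{move} is a vector $\bu\in\ker_\ZZ(B)$. We write $\bu=\bu^+-\bu^-$, where $\bu^+$ and $\bu^-$ are nonnegative with disjoint supports. Every column of $B$ has coordinate sum $3$, so $\|\bu^+\|_1=\|\bu^-\|_1$. This number is the \emph{degree} of $\bu$.

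The \emph{fiber} of $\bx\in\NN^m$ is $\{\by\in\NN^m:B\by=B\bx\}$. A set $\mathcal M$ of moves \emph{connects} a subset $\mathcal F$ of a fiber if any two points of $\mathcal F$ are joined by a path inside $\mathcal F$ with steps in $\pm\mathcal M$. It is a \emph{Markov basis} if it connects every fiber. The same terms apply to other integer matrices.

\begin{definition}
Write $\bv\sqsubseteq\bu$ if $\bv^+\le\bu^+$ and $\bv^-\le\bu^-$. A nonzero move $\bu$ is \emph{primitive} if the only moves $\bv\sqsubseteq\bu$ are $\mathbf 0$ and $\bu$. The set of primitive moves is the \emph{Graver basis} $\gr(B)$.
\end{definition}

By induction on $\|\bu\|_1$, every move $\bu$ is a sum of at most $\|\bu\|_1$ primitive moves $\bv\sqsubseteq\bu$. Adding these one at a time leads from $\bx$ to $\bx+\bu$ while keeping each coordinate between its first and last values.

The \emph{Lawrence lifting} of $B$ is $\Lambda(B)=\left(\begin{smallmatrix}B&0\\I&I\end{smallmatrix}\right)$. Up to signs it has a unique minimal Markov basis, which consists of the vectors $(\bu,-\bu)$ with $\bu\in\gr(B)$ \cite[Theorem~7.1]{Sturmfels}. This basis has $|\gr(B)|/2$ elements and lifting doubles degrees, so we work with $\gr(B)$.

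A \emph{circuit} of an integer matrix $A$ is a nonzero integer vector in $\ker(A)$ with minimal support and coprime entries. Let $D(A)$ be the largest absolute value of a minor of $A$, the empty minor being $1$.

\begin{lemma}[{\cite[Chapter~4]{Sturmfels}}]\label{lem:circuits}
Let $A$ be an integer matrix with at most $m$ columns. Every circuit $\bz$ of $A$ has $\|\bz\|_\infty\le D(A)$. Every $\bu\in\ker_\ZZ(A)$ is a sum of at most $m$ terms $\lambda_t\bz_t$, where $\lambda_t>0$ and $\bz_t$ is a circuit whose nonzero entries have the signs of the corresponding entries of $\bu$.
\end{lemma}

\section{Entry growth of primitive moves}\label{sec:upper}

For a move $\bu$ and an integer $\tau\ge0$, let
\[
H_\tau(\bu)=\{\text{cells }c:|u_c|\ge2^\tau\}.
\]
In this section we bound $|H_\tau(\bu)|$ for primitive $\bu$. We first show that each degree row contributes a factor of at most $2$ to a minor of $B$. We then show that many large entries allow us to eliminate many degree rows. If too few rows remain, $\bu$ can be split into two nearly equal halves.

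The first step reduces to a special case of a determinant inequality of Schinzel \cite{Schinzel}. We include a direct proof.

\begin{lemma}\label{lem:minor}
A square submatrix of $B$ with $t$ degree rows has determinant at most $2^t$ in absolute value. Consequently, $\|\bu\|_\infty\le m2^\Delta$ for all $\bu\in\gr(B)$.
\end{lemma}

\begin{proof}
We may assume that no sum row of the submatrix vanishes. For each sum row, choose a column with a $1$ in that row and subtract it from the other such columns. Expanding along the sum rows leaves a $t\times t$ matrix whose columns are restrictions of vectors $\bd_i+\bd_j$ or $(\bd_i-\bd_k)+(\bd_j-\bd_\ell)$. By multilinearity, its determinant is a sum of $2^t$ determinants in which every column has at most one $1$, at most one $-1$, and zeros elsewhere. These are minors of incidence matrices of directed graphs, so they lie in $\{0,\pm1\}$.

Now write a primitive $\bu$ as in Lemma~\ref{lem:circuits}. A coefficient larger than $1$ would give a circuit $\bz\sqsubseteq\bu$ with $\bz\ne\bu$. Hence $\|\bu\|_\infty\le mD(B)\le m2^\Delta$.
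\end{proof}

\begin{lemma}\label{lem:halving}
Let $K,R\subseteq[\Delta]$ be disjoint with $K\neq\emptyset$, and let $Q$ be a set of sums. Let $\bu\in\gr(B)$. Suppose that for each $i\in K$ there is $j(i)\in R$ with $i+j(i)\in Q$ and $(i,j(i))\in H_\tau(\bu)$. Then
\[
2^\tau\le 2m(\Delta+1)\,(6\Delta)^{|R|+|Q|}\,2^{\Delta-|K|}.
\]
\end{lemma}

\begin{proof}
Let $P=\{(i,j(i)):i\in K\}$ and put these columns first. Order the rows as $K$, then the rows in $R$ and $Q$, then the rest. This gives
\[
B=\begin{pmatrix}I&X\\Y&Z\\0&W\end{pmatrix},\qquad\text{and we set}\qquad A=\begin{pmatrix}Z-YX\\W\end{pmatrix}.
\]
An integer vector $(\bx_P,\bx')$ is a move if and only if $A\bx'=\mathbf 0$ and $\bx_P=-X\bx'$.

The entries of $Y$ are $0$ or $1$, and the columns of $X$ are nonnegative with sum at most $2$. So the entries of $Z-YX$ lie in $[-2,2]$. A minor of $A$ has order less than $3\Delta$. Expand it along its rows from $Z-YX$ and apply Lemma~\ref{lem:minor} to the resulting minors of $W$. We obtain
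\[
D(A)\le(6\Delta)^{|R|+|Q|}\,2^{\Delta-|K|}.
\]

Write $\bu=(\bu_P,\bu')$ and decompose $\bu'=\sum_t\lambda_t\bz_t$ into circuits of $A$ as in Lemma~\ref{lem:circuits}. Define a move $\bv=(\bv_P,\bv')$ by
\[
\bv'=\sum_t\lfloor\lambda_t/2\rfloor\,\bz_t,\qquad \bv_P=-X\bv'.
\]
Then $\bv'\sqsubseteq\bu'$ and $\|\bv'-\bu'/2\|_\infty\le mD(A)$. Each degree row of $B$ has coordinate sum $\Delta+1$, so
\[
\|\bv_P-\bu_P/2\|_\infty\le m(\Delta+1)D(A).
\]
If $2^\tau>2m(\Delta+1)D(A)$, then each entry of $\bv_P$ lies strictly between $0$ and the corresponding entry of $\bu_P$. In that case $\bv\sqsubseteq\bu$ and $\bv\ne\mathbf 0,\bu$, which contradicts primitivity.
\end{proof}

Rounding a circuit decomposition in this way is the device behind the proximity theorem of Cook, Gerards, Schrijver and Tardos \cite{CGST}. To apply the lemma we need small sets $R$ and $Q$, which we choose at random.

\begin{theorem}\label{thm:profile}
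For every $\bu\in\gr(B_\Delta)$ and every integer $\tau\ge0$,
\[
|H_\tau(\bu)|\le\tfrac12(\Delta-\tau)_+^2+O(\Delta^{5/3}\log\Delta).
\]
\end{theorem}

\begin{proof}
Let $H=H_\tau(\bu)$ and $\delta=2\Delta^{2/3}\ln\Delta$. Let $K_0$ be the set of indices $i$ such that $ij\in H$ for at least $\delta$ values of $j$.

Put each index in $R$ and each sum in $Q$ independently with probability $\Delta^{-1/3}$. For fixed $i$, the events ``$j\in R$ and $i+j\in Q$'' are independent as $j$ varies, and each has probability $\Delta^{-2/3}$. For $i\in K_0$, the probability that none of them occurs with $ij\in H$ is therefore at most $\exp(-\delta\Delta^{-2/3})=\Delta^{-2}$. By Markov's inequality, $|R|+|Q|>6\Delta^{2/3}$ has probability at most $1/2$. Since $1/2+1/\Delta<1$, we can fix $R$ and $Q$ with $|R|+|Q|\le6\Delta^{2/3}$ such that each $i\in K_0$ has some $j(i)\in R$ with $i+j(i)\in Q$ and $(i,j(i))\in H$.

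Either $K=K_0\setminus R$ is empty, or Lemma~\ref{lem:halving} applies to it. In both cases
\[
|K_0|\le|K|+|R|\le(\Delta-\tau)_++O(\Delta^{2/3}\log\Delta).
\]
At most $\binom{|K_0|+1}{2}$ cells have both indices in $K_0$, and $H$ contains at most $\Delta\delta$ other cells. The bound follows.
\end{proof}

Let $\beta(\bu)=\sum_{\tau\ge0}|H_\tau(\bu)|$. This is the total number of binary digits of the numbers $|u_c|$, where $0$ has no digits.

\begin{corollary}\label{cor:bits}
Every $\bu\in\gr(B_\Delta)$ has $\beta(\bu)\le\Delta^3/6+O(\Delta^{8/3}\log\Delta)$. For each $b\geq0$, at most $2^{b+O(\Delta^2\log\Delta)}$ primitive moves have $\beta(\bu)\le b$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:minor}, $H_\tau(\bu)$ is empty for $\tau>2\Delta$. Summing Theorem~\ref{thm:profile} over $0\le\tau\le2\Delta$ gives the first claim. For the second, there are at most $(2\Delta+2)^m$ ways to prescribe the number of digits in every cell, and exactly $2^\ell$ integers have an absolute value with $\ell$ digits.
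\end{proof}

\section{Number of primitive moves}\label{sec:lower}

We now construct primitive moves in which the entry at a cell $ij$ with $i\le j$ can be chosen among roughly $2^{\Delta-j}$ values, independently for almost all cells. The idea is to replace the system $B\bu=\mathbf 0$ by a single equation $\bw\cdot\bu=0$, in which the cell $ij$ has weight at most about $2^j$. The cells of weight zero will be used to satisfy the remaining equations.

Let $L=3^r$ be the power of three with $\sqrt\Delta\le L<3\sqrt\Delta$, and let $n=ML$ be the largest multiple of $L$ less than $\Delta$. Subtracting $1$ from every index only renames the rows and columns of $B$. Moreover, a primitive move on a subset of the cells stays primitive when extended by zeros. Until the end of Proposition~\ref{prop:lower} we therefore let $B$ have indices $0,\dots,n$ and sums $0,\dots,2n$.

Call an index an \emph{anchor} if it is at most $3L$ or is divisible by $L$. The other indices form the blocks
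\[
I_q=\{qL+1,\dots,qL+L-1\},\qquad 3\le q<M.
\]
For $a\in I_q$, let $\nu(a)$ be the multiple of $L$ nearest to $a$, and put $\pi(a)=2a-\nu(a)$. The map $\pi$ permutes $I_q$ by doubling residues modulo $L$. Since $2$ is a primitive root modulo every power of $3$, it has exactly $r$ cycles on each block, all of length at least two.

List the non-anchors as $a_1,\dots,a_N$, starting with $a_1=3L+1$. Take the blocks in increasing order, list each block one cycle at a time, and follow $\pi$ within each cycle. Call $t<N$ a \emph{jump} if $a_t$ and $a_{t+1}$ lie in different cycles. There are $r(M-3)-1$ jumps.

If $t$ is a jump and $a_{t+1}$ begins the $h$th cycle of $I_q$, let the \emph{jump sum} $\kappa_t$ be the $h$th odd integer in the interval $((q+1)L,(q+2)L]$. It exists because $(L-1)/2\ge r$. The jump sums are distinct. Both $a_t$ and $a_{t+1}$ lie between $(q-1)L$ and $(q+1)L$, so
\begin{equation}\label{eq:jump}
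\kappa_t-a_t\ \text{ and }\ \kappa_t-a_{t+1}\ \text{ lie in }[0,3L]\text{ and are anchors.}
\end{equation}

Set $f=0$ on the anchors and $f(a_1)=1$, and define
\[
f(a_{t+1})=\begin{cases}f(a_t)&\text{if $t$ is a jump,}\\2f(a_t)&\text{otherwise,}\end{cases}
\qquad
g(\kappa)=\begin{cases}f(a_t)&\text{if }\kappa=\kappa_t,\\ f(\lfloor\kappa/2\rfloor)+f(\lceil\kappa/2\rceil)&\text{otherwise.}\end{cases}
\]
The \emph{weight} of a cell is
\[
w_{ij}=f(i)+f(j)-g(i+j).
\]
The vector $\bw$ lies in the row space of $B$, so $\bw\cdot\bu=0$ for every move $\bu$.

\begin{example}
For $L=9$, the first block can be listed as $28,29,31,35,34,32,30,33$. The values of $f$ are then $1,2,4,8,16,32,32,64$. The step from $31$ to $35$ corresponds to the cells $(31,31)$ and $(27,35)$, which have the same sum. The jump from $32$ to $30$ corresponds to the cells $(7,32)$ and $(9,30)$ of sum $\kappa_6=39$. All four cells have weight zero.
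\end{example}

\begin{lemma}\label{lem:lift}
If $\bx$ is an integer vector with $\bw\cdot\bx=0$, then some move agrees with $\bx$ on all cells of nonzero weight.
\end{lemma}

\begin{proof}
Let $\Gamma$ be the quotient of the free abelian group on the $\bd_i$ and $\bs_\kappa$ by the subgroup generated by the columns of weight zero. It suffices to show that $B\bx$ vanishes in $\Gamma$. Define elements of $\Gamma$ by
\[
\phi(i)=\bd_i-\bd_0-i(\bd_1-\bd_0),\qquad \psi(\kappa)=-\bs_\kappa-2\bd_0-\kappa(\bd_1-\bd_0).
\]
The column of $ij$ has class $\phi(i)+\phi(j)-\psi(i+j)$. So two cells $ij$ and $k\ell$ of weight zero with the same sum satisfy
\begin{equation}\label{eq:relation}
\phi(i)+\phi(j)=\phi(k)+\phi(\ell).
\end{equation}
Every diagonal cell $ii$ has weight zero, because the jump sums are odd. Put $\gamma=\phi(a_1)$. We claim that $\phi(i)=f(i)\gamma$ for all $i$.

If $i-h$, $i$ and $i+h$ are anchors, then $(i-h,i+h)$ has weight zero, and \eqref{eq:relation} gives $\phi(i+h)=2\phi(i)-\phi(i-h)$. We have $\phi(0)=\phi(1)=0$. Taking $h=1$ and then $h=L$ shows that $\phi$ vanishes on all anchors.

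If $t$ is not a jump, then $(a_{t+1},\nu(a_t))$ has sum $2a_t$ and weight zero, so $\phi(a_{t+1})=2\phi(a_t)$. If $t$ is a jump, then by \eqref{eq:jump} the cells $(a_t,\kappa_t-a_t)$ and $(a_{t+1},\kappa_t-a_{t+1})$ have weight zero, so $\phi(a_{t+1})=\phi(a_t)$. This proves the claim.

By the definition of $g$, every sum $\kappa$ is attained by a cell of weight zero. Hence $\psi(\kappa)=g(\kappa)\gamma$. The column of any cell $c$ thus has class $w_c\gamma$, and $B\bx$ has class $(\bw\cdot\bx)\gamma=0$.
\end{proof}

\begin{lemma}\label{lem:primitive}
Let $\bx$ be an integer vector with $\bw\cdot\bx=0$. Suppose that $x_{c^*}=-1$ for a cell $c^*$ of positive weight, and that $w_cx_c\ge0$ for all $c\ne c^*$. Then some primitive move agrees with $\bx$ on all cells of nonzero weight.
\end{lemma}

\begin{proof}
Among the moves provided by Lemma~\ref{lem:lift}, choose $\bu$ with $\|\bu\|_1$ minimal. Suppose that $\bu=\bv+\bv'$ for nonzero moves $\bv,\bv'\sqsubseteq\bu$. Since $u_{c^*}=-1$, we may assume that $v_{c^*}=0$. Then $0=\sum_cw_cv_c$ is a sum of nonnegative terms, so $\bv$ is supported on cells of weight zero. Hence $\bv'$ agrees with $\bx$ on the cells of nonzero weight and has smaller norm than $\bu$, a contradiction.
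\end{proof}

It remains to count the vectors to which this lemma applies.

\begin{proposition}\label{prop:lower}
We have $\log|\gr(B_\Delta)|\ge\Delta^3/6-O(\Delta^{5/2}\log\Delta)$.
\end{proposition}

\begin{proof}
If $a_t\in I_q$, then $t\le(q-2)L<a_t$. So $0\le f(i)\le2^i$ for all $i$, and
\begin{equation}\label{eq:weights}
|w_{ij}|\le2^{j+1}\quad\text{whenever $i\le j$ and $i+j$ is not a jump sum.}
\end{equation}
Counting the doubling steps gives $f(a_N)=2^E$, where
\[
E=(M-3)(L-1-r)=\Delta-O(\sqrt\Delta\log\Delta).
\]

We single out two cells. The cell $c^\circ=(3L-1,3L+1)$ has weight $1$. Let $c^*=(\varepsilon,a_N)$, where $\varepsilon\in\{0,1\}$ has the parity of $a_N$. Its sum is even and at most $n$, so
\[
w_{c^*}\ge2^E-2^{n/2+1}\ge2^{E-1}.
\]
Call a cell \emph{free} if it differs from $c^\circ$ and $c^*$, has nonzero weight, and its sum is not a jump sum.

We claim that all but $O(\Delta^{3/2}\log\Delta)$ cells are free. At most $rM\Delta$ cells have a jump sum, and $O(\Delta)$ cells consist of two anchors. Consider any other cell $ij$ of weight zero, with sum $\kappa$. The larger of $f(i)$ and $f(j)$ is a power of two in $[g(\kappa)/2,g(\kappa)]$. There are at most two such powers, and $f$ takes each at most twice, since no two jumps are consecutive. So there are at most four such cells for each $\kappa$, which proves the claim.

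Let $E'=\lfloor E-2-\log m\rfloor$. For each free cell $ij$ with $i\le j$, choose any integer $x_{ij}$ with
\[
w_{ij}x_{ij}\ge0\qquad\text{and}\qquad|x_{ij}|\le2^{E'-j}.
\]
There are at least $2^{(E'-j)_+}$ choices. By \eqref{eq:weights}, the total $S=\sum_{c\text{ free}}w_cx_c$ is at most $m2^{E'+1}\le w_{c^*}$. Set $x_{c^*}=-1$ and $x_{c^\circ}=w_{c^*}-S\ge0$, and let the remaining entries be zero.

Lemma~\ref{lem:primitive} turns $\bx$ into a primitive move with the same entries on the free cells. Different choices therefore give different moves. There are $j+1$ cells with larger index $j$, and each cell that is not free costs at most $\Delta$ in the exponent. Hence
\[
\log|\gr(B_\Delta)|\ge\sum_{j=0}^{E'}(j+1)(E'-j)-O(\Delta^{5/2}\log\Delta)=\binom{E'+2}{3}-O(\Delta^{5/2}\log\Delta).
\]
Since $E'=\Delta-O(\sqrt\Delta\log\Delta)$, the result follows.
\end{proof}

\begin{theorem}\label{thm:count}
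As $\Delta\to\infty$,
\[
\log|\gr(B_\Delta)|=\frac{\Delta^3}{6}+O(\Delta^{8/3}\log\Delta).
\]
In particular, the minimal Markov basis of $\Lambda(B_\Delta)$ has $2^{(1/6+o(1))\Delta^3}$ elements.
\end{theorem}

\begin{proof}
The two parts of Corollary~\ref{cor:bits} give the upper bound, and Proposition~\ref{prop:lower} gives the lower bound.
\end{proof}

Because the two bounds match, most primitive moves must nearly attain equality in Theorem~\ref{thm:profile}.

\begin{corollary}\label{cor:typical}
For large $\Delta$, all but a fraction at most $2^{-\Delta^{8/3}}$ of the moves $\bu\in\gr(B_\Delta)$ satisfy
\[
|H_\tau(\bu)|=\tfrac12(\Delta-\tau)^2+O\bigl(\Delta^{11/6}\sqrt{\log\Delta}\bigr)\qquad\text{for all }\tau=0,1,\dots,\Delta.
\]
These moves have $(1-o(1))m$ nonzero entries and degree $2^{(1+o(1))\Delta}$.
\end{corollary}

\begin{proof}
By Corollary~\ref{cor:bits} and Proposition~\ref{prop:lower}, the moves with $\beta(\bu)<\Delta^3/6-2\Delta^{8/3}$ make up at most the stated fraction. Let $\bu$ be any other primitive move. Let $\eta=O(\Delta^{5/3}\log\Delta)$ be the error term of Theorem~\ref{thm:profile}, and put
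\[
\epsilon_\tau=\tfrac12(\Delta-\tau)_+^2+\eta-|H_\tau(\bu)|.
\]
Then $0\le\epsilon_\tau\le\Delta^2$, and the lower bound on $\beta(\bu)$ gives $\sum_{\tau=0}^{2\Delta}\epsilon_\tau=O(\Delta^{8/3}\log\Delta)$.

Since $|H_\tau(\bu)|$ is nonincreasing in $\tau$, we have $\epsilon_{\tau+h}\ge\epsilon_\tau-h\Delta$ for $h\ge0$. Fix $\tau\le\Delta$ and sum over $0\le h\le\epsilon_\tau/(2\Delta)$. This gives $\epsilon_\tau^2/(4\Delta)=O(\Delta^{8/3}\log\Delta)$, which proves the formula.

The case $\tau=0$ counts the nonzero entries. For each fixed $\alpha\in(0,1)$, the set $H_{\lceil\alpha\Delta\rceil}(\bu)$ is nonempty when $\Delta$ is large, so the degree is at least $2^{\alpha\Delta}$. It is at most $m^22^\Delta$ by Lemma~\ref{lem:minor}.
\end{proof}

\section{Connecting the fibers of simple graphs}\label{sec:graphs}

The Lawrence lifting allows arbitrary upper bounds on the cells, whereas graphs produce only the bounds in Theorem~\ref{thm:SP}. Theorem~\ref{thm:count} therefore does not say how many moves are needed for graphs.

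\begin{definition}
A \emph{graph fiber} is the set of JDMs of all graphs with given degree and curvature frequencies. Let $\mu(\Delta)$ be the least size of a set of moves of $B_\Delta$ that connects every graph fiber.
\end{definition}

\subsection{A smaller connecting set}

For $U\in(\{0,\dots,\Delta^2\}\cup\{\infty\})^m$, write $\mathcal F_U(\bb)=\{\bx\in\NN^m:B\bx=\bb,\ \bx\le U\}$. The pigeonhole step in the next proof is that of Eisenbrand and Shmonin \cite{ES}.

\begin{lemma}\label{lem:fixedU}
For each such $U$, there is a set of $2^{O(\Delta^2)}$ primitive moves that connects $\mathcal F_U(\bb)$ for every $\bb$.
\end{lemma}

\begin{proof}
Let $\bx\in\NN^m$ with $\bx\le U$. Call a cell $c$ \emph{interior} if $0<x_c<U_c$, and call $\bx$ \emph{reduced} if it has fewer than $18\Delta$ interior cells. A \emph{unit move} is a move with entries in $\{0,\pm1\}$.

We first show that unit moves join $\bx$ to a reduced point within $\mathcal F_U(B\bx)$. Suppose that $\bx$ is not reduced, and choose $18\Delta$ interior cells. The sum of the columns in any subset of them is a nonnegative integer vector with coordinate sum at most $54\Delta$. The number of such vectors is at most
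\[
\binom{57\Delta}{3\Delta}\le(19e)^{3\Delta}<2^{18\Delta}.
\]
So two subsets have the same sum, and their difference is a nonzero unit move supported on interior cells. This move has a negative entry. Add it repeatedly until some cell ceases to be interior. This respects all bounds and lowers the number of interior cells, so we eventually reach a reduced point.

Let $T=m2^\Delta$, and call $\bx$ \emph{small} if $\|\bx\|_1\le mT$. Moves preserve smallness. A small reduced point is specified by declaring each cell to be zero, at its upper bound or interior, and then giving the interior values. So there are at most $3^m(mT)^{18\Delta}=2^{O(\Delta^2)}$ such points. Let $\mathcal M$ consist of all unit moves and all moves that are differences of two small reduced points. Then $|\mathcal M|=2^{O(\Delta^2)}$, and $\mathcal M$ connects each $\mathcal F_U(\bb)$ whose points are small.

Now let $\bb$ be arbitrary. Since $\gr(B)$ connects $\mathcal F_U(\bb)$, it suffices to join two of its points $\bx$ and $\by$ whose difference is primitive. Put $h_c=\min\{x_c,y_c\}$ if $U_c=\infty$, and $h_c=0$ otherwise. By Lemma~\ref{lem:minor} and the inequality $\Delta^2\le T$, all entries of $\bx-\bh$ and $\by-\bh$ are at most $T$. These points are small, so $\mathcal M$ joins them in $\mathcal F_U(\bb-B\bh)$. Adding $\bh$ to the path joins $\bx$ to $\by$ in $\mathcal F_U(\bb)$.

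Finally, write each $\bu\in\mathcal M$ as a sum of at most $\|\bu\|_1\le2mT$ primitive moves $\bv\sqsubseteq\bu$, and replace $\bu$ by these. The resulting set is still connecting and has size $2^{O(\Delta^2)}$.
\end{proof}

\begin{proposition}\label{prop:muupper}
Some subset of $\gr(B_\Delta)$ of size $2^{O(\Delta^2)}$ connects every graph fiber.
\end{proposition}

\begin{proof}
Let $J$ be the JDM of a graph with $n_i$ vertices of degree $i$, and let $\bx$ lie in the fiber of $J$. If $n_i>\Delta$, then
\[
x_{ij}\le jn_j\le n_in_j\quad(j\ne i),\qquad x_{ii}\le \frac{in_i}{2}\le\binom{n_i}{2}.
\]
So the bounds of Theorem~\ref{thm:SP} on cells containing $i$ hold automatically, and we replace them by $\infty$. The remaining bounds are at most $\Delta^2$. The graph fiber is thus $\mathcal F_U(BJ)$ for a vector $U$ that depends only on the numbers $\min\{n_i,\Delta+1\}$. There are at most $(\Delta+2)^\Delta$ such vectors, and we take the union of the sets given by Lemma~\ref{lem:fixedU}.
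\end{proof}

\subsection{Indispensable moves for forests}

For the lower bound we construct $2^{\Omega(\Delta^2)}$ graph fibers with exactly two points and distinct differences. In the spirit of De Loera and Onn \cite{DO}, we encode a system of inequalities in a fiber. Here it is essential that a system of length $k$ uses only degrees of size $O(k)$.

Let $k\ge1$ and $\Delta\ge16k+14$. For $x=(x_1,\dots,x_k)\in\ZZ^k$ we set $x_0=x_{k+1}=0$. Call $x$ \emph{admissible} if
\[
x_1=1\qquad\text{and}\qquad0\le x_{\ell+1}\le2x_\ell\quad(1\le\ell\le k).
\]
These sequences are a variant of Cayley compositions; see \cite{KP}.

Let $V$ consist of the following indices, for $0\le\ell\le k$:
\[
p^\ell_a=16\ell+3+a\quad(a=0,1,2,3),\qquad q^\ell_a=16\ell+11+a\quad(a=0,2,3).
\]
We give $p^\ell_a$ the \emph{level} $2\ell$ and $q^\ell_a$ the level $2\ell+1$, and we call $a$ their \emph{label}. An index of level $\lambda$ and label $a$ equals $8\lambda+3+a$. So the sum of two indices in $V$ determines both the sum of their levels and the sum of their labels.

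For $x\in\ZZ^k$, define $\bu(x)\in\ZZ^m$ by the following table. For each $\ell=0,\dots,k$, the listed entries are multiplied by $(-1)^\ell$. The line $\mathrm A_0$ is omitted, and all unlisted entries are zero.
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{clll}
\toprule
\text{line}&\text{sum}&\text{cells}&\text{entries}\\
\midrule
\mathrm A_\ell&32\ell+1&(q^{\ell-1}_0,p^\ell_3),\ (q^{\ell-1}_2,p^\ell_1),\ (q^{\ell-1}_3,p^\ell_0)&x_\ell\cdot(1,-3,2)\\
\mathrm B_\ell&32\ell+8&(p^\ell_1,p^\ell_1),\ (p^\ell_0,p^\ell_2)&(2x_\ell-x_{\ell+1})\cdot(1,-1)\\
\mathrm C_\ell&32\ell+16&(p^\ell_2,q^\ell_0),\ (p^\ell_0,q^\ell_2)&x_{\ell+1}\cdot(1,-1)\\
\mathrm D_\ell&32\ell+18&(p^\ell_1,q^\ell_3),\ (p^\ell_2,q^\ell_2)&(2x_{\ell+1}-x_\ell)\cdot(1,-1)\\
\mathrm E_\ell&32\ell+19&(p^\ell_2,q^\ell_3),\ (p^\ell_3,q^\ell_2)&x_\ell\cdot(1,-1)\\
\bottomrule
\end{array}
\]
The five lines have level sums $4\ell-1,4\ell,4\ell+1,4\ell+1,4\ell+1$ and label sums $3,2,2,4,5$. From these one sees that each line lists \emph{all} cells with its sum whose indices lie in $V$ and have levels differing by at most one.

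\begin{example}
For $k=1$ and $x=(1)$ we obtain a move of degree $11$, with
\begin{align*}
\bu^+&=\be_{3,5}+\be_{5,11}+2\be_{4,14}+3\be_{13,20}+2\be_{19,21}+\be_{20,30}+\be_{22,29},\\
\bu^-&=\be_{4,4}+\be_{3,13}+2\be_{5,13}+\be_{11,22}+2\be_{14,19}+2\be_{20,20}+\be_{21,29}+\be_{21,30}.
\end{align*}
\end{example}

\begin{lemma}\label{lem:kernel}
The moves supported on the listed cells are exactly the vectors $\bu(x)$ with $x\in\ZZ^k$.
\end{lemma}

\begin{proof}
The entries on each line add up to zero, so the sum rows vanish on $\bu(x)$. Write $s=x_\ell$ and $t=x_{\ell+1}$. Up to the sign $(-1)^\ell$, the degree rows of the indices $p^\ell_a$ give
\begin{align*}
p^\ell_0:&\quad 2s-(2s-t)-t=0, & p^\ell_1:&\quad -3s+2(2s-t)+(2t-s)=0,\\
p^\ell_2:&\quad -(2s-t)+t-(2t-s)+s=0, & p^\ell_3:&\quad s-s=0.
\end{align*}
The lines $\mathrm C_\ell,\mathrm D_\ell,\mathrm E_\ell$ contribute $(-1)^\ell t\,(1,-3,2)$ to the degree rows $q^\ell_0,q^\ell_2,q^\ell_3$. This is cancelled by $\mathrm A_{\ell+1}$ if $\ell<k$, and it is zero if $\ell=k$. So $\bu(x)$ is a move.

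Conversely, let $\bv$ be a move supported on the listed cells. After subtracting a suitable $\bu(x)$, we may assume that $\bv$ vanishes on the first cell of every line $\mathrm A_\ell$. We show that $\bv=\mathbf 0$. The sum rows force opposite entries on each line with two cells. Suppose that $\bv$ vanishes on $\mathrm A_\ell$, which holds vacuously for $\ell=0$. The degree rows $p^\ell_3$, $q^\ell_0$, $p^\ell_0$ and $p^\ell_1$ show in turn that $\bv$ vanishes on $\mathrm E_\ell$, $\mathrm C_\ell$, $\mathrm B_\ell$ and $\mathrm D_\ell$. If $\ell<k$, the degree rows $q^\ell_2$ and $q^\ell_3$ then show that it vanishes on $\mathrm A_{\ell+1}$. Induction on $\ell$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:twopoint}
If $x$ is admissible and $\bu=\bu(x)$, then the fiber of $\bu^-$ is $\{\bu^-,\bu^+\}$.
\end{lemma}

\begin{proof}
Let $\by$ lie in this fiber. Every cell in its support has both indices in $V$ and has one of the listed sums. To such a cell $c$, with levels $\lambda$ and $\lambda'$, assign the number
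\[
\theta_c=\lambda^2+\lambda'^2-\left\lceil\frac{(\lambda+\lambda')^2}{2}\right\rceil=\left\lfloor\frac{(\lambda-\lambda')^2}{2}\right\rfloor.
\]
Since the sum of $c$ determines $\lambda+\lambda'$, the first expression shows that $\sum_c\theta_cy_c$ depends only on $B\by$. It is therefore equal to $\sum_c\theta_cu^-_c=0$. The second expression is nonnegative and vanishes only when $|\lambda-\lambda'|\le1$. Hence $\by$ is supported on the listed cells, and Lemma~\ref{lem:kernel} gives $\by=\bu^-+\bu(\xi)$ for some $\xi\in\ZZ^k$.

On a line with two cells, let $\bu$ have entries $(t,-t)$ and let $\bu(\xi)$ have entries $(t',-t')$. Then $\by\ge\mathbf 0$ forces $t'$ to lie between $0$ and $t$. Applied to $\mathrm C_{\ell-1}$ and $\mathrm B_\ell$, this gives
\[
0\le\xi_\ell\le x_\ell,\qquad0\le2\xi_\ell-\xi_{\ell+1}\le2x_\ell-x_{\ell+1}\qquad(1\le\ell\le k).
\]
So both $\xi$ and $x-\xi$ are nonnegative sequences in which each term after the first is at most twice the previous one. Since $x_1=1$, one of them begins with $0$, and that one vanishes. Thus $\by=\bu^-$ or $\by=\bu^+$.
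\end{proof}

The vectors $\bu^\pm$ need not be JDMs. We turn them into JDMs by attaching leaves.

\begin{proposition}\label{prop:forests}
For each admissible $x$ there are two forests of maximum degree at most $16k+14$ whose JDMs differ by $\bu(x)$ and form an entire fiber of $B_\Delta$.
\end{proposition}

\begin{proof}
A \emph{double star} of type $ij$ is an edge with $i-1$ leaves attached to one end and $j-1$ to the other. Let $\bu=\bu(x)$, and let $G^\pm$ be the disjoint union of $u^\pm_{ij}$ double stars of type $ij$, over all cells $ij$. Let $n_i$ be the common value of degree row $i$ on $\bu^+$ and $\bu^-$. The JDM of $G^\pm$ is $\bu^\pm+\bh$, where
\[
\bh=\sum_{i\in V}(i-1)n_i\,\be_{1i}.
\]

Let $\by$ lie in the fiber of $\bu^-+\bh$. Its support uses only indices in $V\cup\{1\}$, and sum row $2$ gives $y_{11}=0$. Call a sum \emph{high} if it is congruent to $4$, $5$, $6$ or $7$ modulo $8$. Every cell $1i$ with $i\in V$ has a high sum, and no listed cell does. So the total of $\by$ over the cells with high sums is $\|\bh\|_1$. By degree row $1$, its total over the cells $1i$ is also $\|\bh\|_1$. Hence $\by$ vanishes on all other cells with high sums, and sum row $i+1$ gives $y_{1i}=h_{1i}$ for each $i\in V$. It follows that $\by-\bh$ lies in the fiber of $\bu^-$, and Lemma~\ref{lem:twopoint} applies.
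\end{proof}

\begin{theorem}\label{thm:mu}
As $\Delta\to\infty$, we have $\mu(\Delta)=2^{\Theta(\Delta^2)}$. More precisely, some set of $2^{O(\Delta^2)}$ primitive moves connects every graph fiber, while any set of moves that connects every graph fiber containing the JDM of a forest has at least $2^{\Delta^2/512-O(\Delta\log\Delta)}$ elements.
\end{theorem}

\begin{proof}
The upper bound is Proposition~\ref{prop:muupper}. For the lower bound, let $k=\lfloor(\Delta-14)/16\rfloor$. By Proposition~\ref{prop:forests}, the set must contain $\bu(x)$ or $-\bu(x)$ for every admissible $x$. These moves are distinct up to sign, because $\bu(x)$ determines $x$ and $x_1=1$.

To count admissible sequences, choose integers $0\le t_\ell\le2^\ell/k$ for $1\le\ell<k$, and put $x_1=1$ and $x_{\ell+1}=2x_\ell-t_\ell$. Then
\[
x_{\ell+1}=2^\ell\Bigl(1-\sum_{i=1}^{\ell}t_i2^{-i}\Bigr)>0,
\]
so $x$ is admissible. This gives at least $2^{\binom k2}/k^{k-1}=2^{\Delta^2/512-O(\Delta\log\Delta)}$ sequences.
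\end{proof}

The pairs in Proposition~\ref{prop:forests} are entire fibers of $B_\Delta$, so the lower bound persists if a walk may pass through multigraphs. We have not optimized the constants in Theorem~\ref{thm:mu}. It remains open whether $\Delta^{-2}\log\mu(\Delta)$ converges and, if so, what its limit is.

\end{document}
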